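# Parameter-Free Minimax Estimation in Stochastic Continuous Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Tree Search (MCTS) with continuous actions and random transitions is known to converge polynomially: on a finite state space, Stochastic-Power-HOOT (Dam, 2025) has root bias $O(n^{-\zeta})$. The exponent in that analysis is exponentially small in the depth $D$, and the algorithm must be told the smoothness of the problem. We propose Beam-LCB, a planner with no smoothness parameters. Under weaker hypotheses, with near-optimality exponent $d$, its mean absolute error after $n$ simulator calls is

$$\widetilde O\Big(\min\big\{(|\mathcal S|/n)^{1/(2+d)},\ n^{-1/(2+Dd)}\big\}\Big).$$

We prove that this rate is minimax optimal in $n$ and $|\mathcal S|$ jointly, up to logarithms. The first bound also holds at infinite depth. The second follows from an oracle inequality that needs no smoothness and allows any state space. That inequality measures difficulty by the *expected* number of competing actions along a near-optimal search. As a further consequence, semiconvex problems with random linear prices have error $\widetilde O(n^{-1/2})$ in every fixed action dimension and depth.

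## 1 Introduction

A planner in a stochastic Markov decision process (MDP) alternates between maximizing over actions and averaging over successors. With continuous actions, each maximization is a global optimization problem whose objective is itself estimated by deeper searches. The central question is how much accuracy this nesting costs.

POLY-HOOT (Mao et al., 2020) and Stochastic-Power-HOOT (Dam, 2025) place an optimistic hierarchical bandit at each node and pass polynomial tail bounds up the tree. Dam's main theorem, which covers random transitions, gives a rate $n^{-\zeta}$ for some $\zeta\in(0,1/2)$. It leaves three issues open. The exponent is at least halved at each level. Known smoothness bounds must hold at every node. Finally, the state space must be finite, and its effect on the rate is not quantified.

We address all three by backing up *lower* confidence bounds. A lower bound remains valid when the search that produced it was too narrow, so searches of different widths can be combined by a maximum. Moreover, underestimating a competing action does no harm. Accuracy is needed only along one good line of search.

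Our contributions are the following.

- *An oracle inequality without smoothness.* The error is at most a discretization loss plus $\sqrt{W/n}$, up to logarithms at fixed depth. Here $W$ is an expected product of local search widths (Theorem 1).
- *The minimax rate.* In Dam's setting we replace $\zeta$ by $1/(2+d)$ at every depth, including $D=\infty$. We also determine the dependence on $|\mathcal S|$ and prove matching lower bounds (Theorems 2–4).
- *The parametric rate under random prices.* For a class of nonconcave control problems on continuous state spaces, $W$ is polylogarithmic and the rate is $\widetilde O(n^{-1/2})$ (Theorem 5).

## 2 Related Works

For finitely many actions, polynomial bonuses give the rate $n^{-1/2}$ with average backups (Shah et al., 2022), with power means (Dam et al., 2024), and with power means on graphs (Tran et al., 2026). For continuous actions, HOOT (Mansley et al., 2011) builds on the HOO bandit (Bubeck et al., 2011). Rates whose exponents deteriorate with depth are known for progressive widening (Auger et al., 2013), for POLY-HOOT, and for Stochastic-Power-HOOT, which is the closest work to ours.

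Other results use additional structure. Adaptive discretization attains the exponent $1/(2+z)$, with $z$ a zooming dimension, when the optimal $Q$-function is Lipschitz for a known metric (Cao and Krishnamurthy, 2020; Sinclair et al., 2023). This anticipates the exponent of Theorem 2, which requires only one-sided smoothness that is unknown and may vary between nodes. Maran et al. (2024) assume smooth dynamics, and Lev-Yehudi and Indelman (2026) assume overlap between transition laws and a proposal. Belomestny (2026) finds exact exponents for finitely many actions and transitions that are regular in the state. Sparse sampling (Kearns et al., 2002) and TrailBlazer (Grill et al., 2016) allow arbitrary states with finitely many actions.

Our algorithm borrows several ideas. Spreading a budget over search widths to adapt to smoothness comes from POO and StroquOOL (Grill et al., 2015; Bartlett et al., 2019a). It was applied to deterministic dynamics by Bartlett et al. (2019b). Telescoping over budgets is multilevel Monte Carlo (Giles, 2008), used for nested expectations by Syed and Wang (2023) and for Bellman equations by Beck et al. (2025). Our logarithmic confidence bound follows Catoni (2012) and Sakhi et al. (2024). Merging equal states follows Leurent and Maillard (2020) and Tran et al. (2026). The new step is a multilevel recursion on monotone lower bounds. It needs no variance or convergence rate as input, and it averages the difficulty of successors.

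## 3 Setup and Notations

Let $\mathcal S$ be a standard Borel state space, $\mathcal A$ an action set, $D\in\mathbb N\cup\{\infty\}$ a depth, and $\gamma\in(0,1]$ a discount factor, with $\gamma<1$ if $D=\infty$. A *node* is a pair $(h,s)$ with $0\le h<D$. A simulator call at $(h,s,a)$ returns a fresh pair $(R,s')$ with $R\in[0,1]$. Writing $\mathbb E_{h,s,a}$ for expectation over this pair, set

$$Q_h(s,a)=\mathbb E_{h,s,a}[R+\gamma V_{h+1}(s')],\qquad V_h(s)=\sup_a Q_h(s,a),\qquad V_D=0.$$

For $D=\infty$ we take the bounded solution. We assume that $V_h$ is measurable and that rewards are scaled so that $V_h\le1$. The *gap* of an action is $\Delta_h(s,a)=V_h(s)-Q_h(s,a)$. The target is $v=V_0(s_0)$. Dam's target $\widetilde V(s_0)$ is obtained, up to scaling, by adding the discounted playout return to the last reward.

A planner makes at most $n$ calls and returns $\widehat V_n\in[0,1]$ and an action $\widehat a_n$. Ours queries only the root and states that the simulator has already returned. We call an output *valid* if $\widehat V_n\le Q_0(s_0,\widehat a_n)$. For a valid output, $v-\widehat V_n$ equals the absolute error and also bounds the gap of $\widehat a_n$.

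For $n\ge3$ and $\delta\in(0,1)$, put

$$\ell=1+\lfloor\log_2n\rfloor,\qquad L=\ln(4\ell n/\delta).$$

Then $L\ge1+\ln n$ and $\ell\le2L$.

## 4 Background material

**Action hierarchies.** A *hierarchy* with branching $K\ge2$ consists of nonempty finite levels $G_0,G_1,\dots$, whose elements are labelled by actions. We require $|G_0|\le K$, and each element of $G_j$ has between $1$ and $K$ children in $G_{j+1}$. A *path* is a sequence $x_0,x_1,\dots$ with $x_0\in G_0$ and $x_{j+1}$ a child of $x_j$. We use the same symbol for an element and its label.

**Hierarchical partitions.** The main example is the tree used by HOO. Level zero is the single cell $\mathcal A$, each cell is partitioned into its children, and each cell is labelled by one of its points.

**Assumption 1 (Local smoothness).** The hierarchy is a partition tree, and there are $\nu,C\ge1$, $\rho\in(0,1)$ and $d\ge0$ with the following property. At each node $(h,s)$, for some $\nu'\in(0,\nu]$ and $\rho'\in(0,\rho]$ that may depend on the node:

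- (a) some infinite path satisfies $\Delta_h(s,x_j)\le\nu'\rho'^{\,j}$ for all $j$;
- (b) for each $j$, at most $C\rho'^{-dj}$ cells of level $j$ contain an action of gap at most $2\nu'\rho'^{\,j}$.

This is a nodewise form of the condition of Grill et al. (2015). It is implied by Assumptions 1–2 of Dam (2025), with $d$ equal to the constant $d'$ there. Indeed, (a) is the case $c=0$ of Lemma 3 of Bubeck et al. (2011), and (b) is the second step in the proof of their Theorem 6. These appear as Lemmas 4 and 5 in Dam's appendix.

## 5 Beam-LCB

All budgets below are powers of two. The planner alternates between a procedure Search, which estimates $V_h(s)$, and a procedure Eval, which estimates $Q_h(s,a)$.

### 5.1 Selection and Expansion

**Search$(h,s,B)$.** For each width $k=1,2,4,\dots,B$, start with the candidate set $G_0$. For $j=0,1,\dots$, as long as $k(j+1)^2\le B$:

1. Let $B_{k,j}$ be the largest power of two not exceeding $B/(k(j+1)^2)$.
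2. Score each candidate $x$ by a new call Eval$(h,s,x,B_{k,j})$.
3. Retain the $k$ best candidates, or all of them if there are fewer. Their children form the next candidate set.

Return the highest score seen, together with its action. Ties are broken by a fixed order.

There are at most $Kk$ candidates per level. Hence, for $B\le n$,

$$\text{the budgets passed to Eval sum to at most }2K\ell B.\tag{1}$$

### 5.2 Value Backup

There are two versions of Eval.

**Tree mode** ($D<\infty$). Let $\Lambda=\{2^i:i\in\mathbb Z,\ |i|<\ell\}$. For nonnegative inputs, define

$$\operatorname{Low}(X_1,\dots,X_N)=\max_{\lambda\in\Lambda}\frac{\sum_{i=1}^N\ln(1+\lambda X_i)-L}{\lambda N}.$$

Eval$(h,s,a,B)$ proceeds as follows.

1. Draw $B$ rewards at $(h,s,a)$, and let $q$ be their Low.
2. If $h<D-1$, do the following for each $i=0,\dots,\log_2B$.
   - Draw $B/2^i$ fresh successors.
   - At each successor $s'$, run Search$(h+1,s',\cdot)$ independently with budgets $1,2,\dots,2^i$, obtaining values $Y_0,\dots,Y_i$.
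   - Record the increment $M_i-M_{i-1}$, where $M_j=\max(Y_0,\dots,Y_j)$ and $M_{-1}=0$.
   - Add to $q$ the Low of these $B/2^i$ increments, multiplied by $\gamma$.
3. Return $q$ clipped to $[0,1]$.

At the root, run Search with the largest budget $B\le n/(10K\ell^2)^D$.

**Graph mode.** Put $H=\min\{D,2/(1-\gamma)\}$ and $D'=\min\{D,\lceil H\ln n\rceil\}$. A *round* with budget $B$ starts with an empty table and runs Search$(0,s_0,B)$. The table entry $Y_h(s)$ is the value of Search$(h,s,B)$, computed at its first request and then stored. We set $Y_{D'}=0$.

Eval$(h,s,a,N)$ draws $N$ pairs $(R_i,s_i')$ and returns

$$\frac1N\sum_{i=1}^N\big(R_i+\gamma Y_{h+1}(s_i')\big)-\sqrt{2L/N},$$

clipped to $[0,1]$. Run rounds $B=1,2,4,\dots$ until the $n$ calls are spent, and report the last completed round.

In either mode, if the budget is too small to produce an output, return $0$ and any action.

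**The full planner** gives $\lfloor n/2\rfloor$ calls to each mode, takes $\delta=1/n$, and returns the larger estimate with its action. For $D=\infty$ it uses graph mode alone. It does not use $\nu,\rho,C,d$ or $|\mathcal S|$.

## 6 Theoretical analysis

We first study a single node and then the whole tree. Complete proofs are in the appendix.

### 6.1 Theoretical Analysis Framework

Fix a node and write $\Delta$ for its gap function. For a finite path $x=(x_0,\dots,x_J)$ and $t\ge1$, define

$$\kappa_t(x)=\max\Big\{1,\ \max_{j<J}\#\{y\in G_j:\Delta(y)\le(1+t)\Delta(x_j)\}\Big\},\qquad w_t(x)=(J+1)^2\kappa_t(x).$$

Thus $\kappa_t$ counts the competitors that a search must keep in order to follow $x$.

**Definition 1 (Guide).** Let $D<\infty$. A *guide* $g$ measurably assigns a finite path to each node. Set $b_D=0$ and $W_D=1$. At a node with assigned path $x=(x_0,\dots,x_J)$, set

$$b_h(s)=\Delta_h(s,x_J)+\gamma\max_{j\le J}\mathbb E_{h,s,x_j}b_{h+1}(s'),$$

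$$W_h(s)=w_1(x)\,\max_{j\le J}\mathbb E_{h,s,x_j}W_{h+1}(s').$$

The *loss* of the guide is $b(g)=b_0(s_0)$, and its *width* is $W(g)=W_0(s_0)$.

In words, $W(g)$ is the largest expected product of local widths over policies that play actions on the guide's paths. States that these policies never reach play no role. Guides appear only in the analysis.

### 6.2 Analysis of a Single Node

**Lemma 1 (Scale-free lower bound).** Let $X_1,\dots,X_N$ be independent copies of $X\in[0,1]$. With probability at least $1-4\ell e^{-L}$,

$$\max_{\lambda\in\Lambda}\Big\{\mathbb E\frac{X}{1+\lambda X}-\frac{2L}{\lambda N}\Big\}\le\operatorname{Low}(X_1,\dots,X_N)\le\mathbb EX.\tag{2}$$

**Lemma 2 (Search with lower bounds).** Consider a call Search$(h,s,B)$ in which every score of an action $a$ lies in $[0,Q_h(s,a)]$. Let $x=(x_0,\dots,x_J)$ be a path, and let $u\ge0$ and $U\ge1$. Suppose that every evaluation of any $x_j$ with budget $B'$ scores at least $Q_h(s,x_j)-u-\sqrt{U/B'}$. Then, for every $t\ge1$, the returned value $Y$ satisfies

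$$0\le V_h(s)-Y\le\Delta_h(s,x_J)+\Big(1+\frac1t\Big)\Big(u+2\sqrt{Uw_t(x)/B}\Big).$$

Lemma 2 asks for no accuracy at actions off the path.

### 6.3 Monte Carlo Tree Search Analysis

**Theorem 1 (Oracle inequality).** There is an absolute constant $c$ such that the following holds for every MDP with $D<\infty$ and every hierarchy. Tree mode makes at most $n$ calls. With probability at least $1-\delta$, its output is valid and

$$v-\widehat V_n\le\inf_g\Big\{2^Db(g)+(cKL^5)^{D/2}\sqrt{W(g)/n}\Big\}.$$

**Theorem 2 (Finite state spaces, any depth).** With probability at least $1-\delta$, the output of graph mode is valid. If $\mathcal S$ is finite and Assumption 1 holds, then on the same event

$$v-\widehat V_n\le c\,H\Big(\frac{|\mathcal S|H^{1+\sigma}L^5}{n}\Big)^{1/(2+d)},\qquad\sigma=\frac{\ln K}{\ln(1/\rho)}.$$

Here $c$ depends only on $K,\nu,\rho,C,d$, and $D=\infty$ is allowed.

These two theorems give our improvement of the main theorem of Dam (2025).

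**Theorem 3 (Convergence of the root estimate).** Let Assumption 1 hold, with $D<\infty$ and $n\ge6$. The state space may be finite or infinite. The full planner satisfies

$$\mathbb E|\widehat V_n-v|\le c\min\Big\{\Big(\frac{|\mathcal S|\ln^5n}{n}\Big)^{1/(2+d)},\ (\ln n)^{7D/2}\,n^{-1/(2+Dd)}\Big\},$$

where $c$ depends only on $K,\nu,\rho,C,d,D$. The same bound holds for $\mathbb E\,\Delta_0(s_0,\widehat a_n)$. For $D=\infty$, the first bound holds with $c$ depending on $\gamma$ in place of $D$.

**Remark 1 (Comparison with Stochastic-Power-HOOT).** Dam's exponent is $\zeta=\zeta_0$, where $\zeta_h=\alpha_h/\beta_h$ in the notation of that paper. The conditions in its Table 1 force $\zeta_D\le1/2$ and $1/\zeta_h\ge2(1+d+1/\zeta_{h+1})$. Hence $\zeta\le2^{-D}/(3+d)$. One trajectory costs $D$ calls, so the exponents are directly comparable.

| | Dam (2025) | Beam-LCB |
|---|---|---|
| Exponent, finite $\mathcal S$ | at most $2^{-D}/(3+d)$ | $1/(2+d)$ |
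| Exponent, finite $\mathcal S$, $D=\infty$ | not covered | $1/(2+d)$ |
| Exponent, arbitrary $\mathcal S$ | not covered | $1/(2+Dd)$ |
| Smoothness parameters | required | not used |

### 6.4 Lower Bounds

**Theorem 4.** Let $D<\infty$ and let $\mathcal A=[0,1)$ carry the binary dyadic partition. Consider any planner making at most $n$ calls, possibly at arbitrary states.

(i) Let $d>0$ and $S\ge2D$. Some stationary MDP with at most $S$ states satisfies Assumption 1 with $\nu=C=1$ and $\rho=2^{-1/d}$, and has

$$\mathbb E|\widehat V_n-v|\ge c_D\,\gamma^{D-1}\min\big\{(S/n)^{1/(2+d)},\ n^{-1/(2+Dd)}\big\}.$$

Here $c_D>0$ depends only on $D$. This MDP also satisfies Assumptions 1–2 of Dam (2025).

(ii) Let $F_0,\dots,F_{D-1}$ and $T_1,\dots,T_{D-1}$ be powers of two with $1\le T_h\le F_h$. Put $F=\prod F_h$ and $T=\prod T_h$, and let $n\ge2FT$. Some MDP has a guide with $b(g)=0$ and $W(g)\le2^D(1+\log_2F)^{2D}F/T$, and has

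$$\mathbb E|\widehat V_n-v|\ge\frac{\gamma^{D-1}}{23}\sqrt{\frac{F/T}{n}}.$$

Part (i) matches Theorem 3 up to logarithms, even against planners that know the smoothness. The two regimes meet at $S=n^{(D-1)d/(2+Dd)}$. Part (ii) matches Theorem 1 on problems where one trajectory has $F$ competitors but is followed with probability only $1/T$.

Both parts concern mean absolute error, which is the quantity bounded in Dam's proof. We claim no lower bound for the bias alone.

### 6.5 Random Prices

Theorem 1 needs the number of near-optimal actions to be small only on average. The following class has this property.

**Assumption 2.** The action set is $[0,1]^m$, states are pairs $s=(z,\xi)$ with $\xi\in\mathbb R^m$, and

$$Q_h(s,a)=f_h(z,a)+\langle\xi,a\rangle.$$

For some $\chi\ge0$, each map $a\mapsto f_h(z,a)+\frac\chi2\|a\|_2^2$ is continuous and convex. The root state is random. Under its law, and under every successor law, the coordinates of $\xi$ are conditionally independent given $z$, with densities at most $\phi$.

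For example, let the mean reward be $r(z,a)+\langle\xi,a\rangle$, where $\xi$ is a freshly drawn price vector. Let $z'=\Phi(z,a)$ plus fixed nondegenerate Gaussian noise. If $r$ and $\Phi$ have uniformly bounded first and second derivatives in $a$, then Gaussian smoothing gives $f_h$ a bounded Hessian. No concavity is needed.

We use the hierarchy $G_j=2^{-j}\mathbb Z^m\cap[0,1]^m$. The children of $x\in G_j$ are the points of $G_{j+1}$ within sup-distance $2^{-j}$, so $K=5^m$.

**Theorem 5.** Under Assumption 2 with $D<\infty$, tree mode with $\delta=1/n$ satisfies

$$\mathbb E|\widehat V_n-V_0(s_0)|\le c\,(\ln n)^{4D}\,n^{-1/2}.$$

The expectation includes the root state, and $c$ depends only on $m,\chi,\phi,D$.

For comparison, without prices the standard hidden-bump argument gives a lower bound of order $n^{-2/(4+m)}$ for bounded Hessians, already at $D=1$.

## 7 Conclusion

We determined the minimax rate of root value estimation under local smoothness, up to logarithms, and attained it without smoothness parameters. The underlying oracle inequality also gives the parametric rate when difficult states are rare.

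These guarantees are for a new planner, which restarts the generative model at stored states. They do not sharpen the analysis of Stochastic-Power-HOOT itself. Tree mode carries a factor $(\ln n)^{O(D)}$ that we have not optimized, and we report no experiments.

---

## A Outline

- Section B proves the single-node lemmas.
- Section C proves Theorem 1.
- Section D proves Theorems 2 and 3.
- Section E proves Theorem 4.
- Section F proves Theorem 5.

## B Supporting Lemmas

**Proof of Lemma 1.** Fix $\lambda$ and let $\Pi=\prod_i(1+\lambda X_i)$. Independence and $1+y\le e^y$ give

$$\mathbb E\Pi\le e^{\lambda N\mathbb EX},\qquad\mathbb E\Pi^{-1}=\Big(1-\mathbb E\frac{\lambda X}{1+\lambda X}\Big)^N\le\exp\Big(-\lambda N\,\mathbb E\frac X{1+\lambda X}\Big).$$

By Markov's inequality, except with probability $2e^{-L}$,

$$\lambda N\,\mathbb E\frac X{1+\lambda X}-L\le\ln\Pi\le\lambda N\,\mathbb EX+L.$$

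Subtract $L$, divide by $\lambda N$, and take a union bound over the fewer than $2\ell$ values of $\lambda$. ∎

**Proof of Lemma 2.** Drop the node from the notation, and write $\kappa=\kappa_t(x)$, $w=w_t(x)$ and $e=u+2\sqrt{Uw/B}$. Clearly $0\le Y\le V\le1$. If $B<4w$, then $e\ge1$ and the claim holds.

Otherwise consider the pass of width $k\in[\kappa,2\kappa)$. Since $k(J+1)^2\le2w\le B$, this pass processes levels $0,\dots,J$, and $B_{k,j}\ge B/(4w)$ at these levels. So any $x_j$ scored in this pass scores at least $V-\Delta(x_j)-e$. If $x_J$ is scored, we are done.

If not, some $x_j$ with $j<J$ is scored but not retained. Then $k$ other elements of $G_j$ score at least as much as $x_j$. Scores are lower bounds, so these elements and $x_j$ are $k+1>\kappa$ elements of gap at most $\Delta(x_j)+e$. By the definition of $\kappa$, this forces $e>t\Delta(x_j)$. Therefore

$$V-Y\le\Delta(x_j)+e\le(1+1/t)e.\qquad∎$$

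The next lemma uses the ancestor count of Grill et al. (2015).

**Lemma 3.** Under Assumption 1, for $\varepsilon\in(0,1]$ and $t\ge1$, every node has a finite path $x$ with last gap at most $\varepsilon$ and

$$w_t(x)\le CKt^\sigma\big(2+\log_{1/\rho}(\nu/\varepsilon)\big)^2(\nu/\varepsilon)^d.$$

*Proof.* Stop the path in (a) at the first $J$ with $\nu'\rho'^{\,J}\le\varepsilon$. Then $J\le1+\log_{1/\rho}(\nu/\varepsilon)$, and $\rho'^{-j}\le\nu/\varepsilon$ for $j<J$. Put $i=\lceil\log_{1/\rho}t\rceil$, so that $t\le\rho'^{-i}$ and $K^i\le Kt^\sigma$.

Fix $j<J$. If $j<i$, then $|G_j|\le K^i$. If $j\ge i$, each element counted in $\kappa_t$ has gap at most $(1+t)\nu'\rho'^{\,j}\le2\nu'\rho'^{\,j-i}$. Its ancestor at level $j-i$ is therefore one of the at most $C(\nu/\varepsilon)^d$ cells counted in (b). Each such cell has at most $K^i$ descendants at level $j$. Thus $\kappa_t(x)\le CK^i(\nu/\varepsilon)^d$. ∎

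## C Convergence of Beam-LCB in Tree Mode

### C.1 Cost

We show that Search$(h,s,B)$ makes at most $c_hB$ calls for $B\le n$, where $c_h=(10K\ell^2)^{D-h}$. Given this bound at depth $h+1$, an Eval with budget $B$ makes at most

$$B+\sum_{i=0}^{\log_2B}\frac B{2^i}\big(1+2^{i+1}c_{h+1}\big)\le(3+2\ell c_{h+1})B\le5\ell c_{h+1}B$$

calls. This also holds at $h=D-1$, where $c_D=1$. Now (1) completes the induction. The bound does not depend on the scores, so the root search always makes at most $n$ calls.

### C.2 An Ideal Process

Define an *ideal* version of tree mode by backward induction on $h$. It differs from the real version in one respect: each value of Low is projected onto the interval in (2). The interval is computed from the law of that batch's inputs in the ideal process.

This is well defined. Given $(h,s,a)$ and the index of the batch, its inputs are i.i.d., and their law involves only the simulator and ideal procedures at greater depth. The interval is nonempty because $X/(1+\lambda X)\le X$.

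List the batches of an ideal run in the order in which they start. There are at most $n$, since each has a simulator call of its own. Conditionally on the history at the start of a batch, Lemma 1 shows that its projection changes the value with probability at most $4\ell e^{-L}=\delta/n$.

Run the real and ideal processes on the same simulator randomness. They coincide unless some projection changes a value, so they coincide with probability at least $1-\delta$. It remains to show that the ideal process always satisfies the conclusion of Theorem 1.

### C.3 The Multilevel Backup

**Lemma 4.** Let $h<D-1$, and let $\beta\ge0$ and $U\ge1$ be measurable functions on $\mathcal S$. Suppose that every ideal call Search$(h+1,s',B')$ with $B'\le n$ returns a value $Y$ with

$$0\le V_{h+1}(s')-Y\le\beta(s')+\sqrt{U(s')/B'}.$$

Then every ideal call Eval$(h,s,a,B)$ with $B\le n$ returns a value $q$ with

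$$0\le Q_h(s,a)-q\le\gamma\,\mathbb E_{h,s,a}\beta(s')+11\ell\sqrt{L\bar U/B},\qquad\bar U=\mathbb E_{h,s,a}U(s').$$

For $h=D-1$, the conclusion holds with $\beta=0$ and $U=1$.

*Proof.* Let $I=\log_2B$. On one probability space, draw a successor $s'$ and conditionally independent ideal outputs $Y_0,\dots,Y_I$ at $s'$, with budgets $1,\dots,2^I$. Let $M_i$ be their running maximum, with $M_{-1}=0$. The inputs of batch $i$ have the law of $X_i=M_i-M_{i-1}$.

*Upper bound on $q$.* By the right side of (2), before clipping,

$$q\le\mathbb ER+\gamma\sum_i\mathbb EX_i=\mathbb ER+\gamma\,\mathbb EM_I\le Q_h(s,a).$$

*Choice of scales.* Put $\eta=\sqrt{L\bar U/B}$. If $\eta>1$, the remaining inequality is trivial, so assume $\eta\le1$. Then $\mu^*=\sqrt{L/(\bar UB)}$ lies in $[1/B,1]$. Let $\mu$ be the largest number $2^p\le\mu^*$ with $p\in\mathbb Z$. Then $\lambda_i=2^i\mu$ belongs to $\Lambda$ for $0\le i\le I$. Since $\mu^*/2<\mu\le\mu^*$,

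$$2\bar U\mu+\frac{2L}{\mu B}\le5\eta.\tag{3}$$

*Truncation.* Define

$$Z=\big(V_{h+1}(s')-\beta(s')\big)_+,\qquad M_i'=\min(M_i,Z),\qquad X_i'=M_i'-M_{i-1}'.$$

Then $0\le X_i'\le X_i$. Moreover,

$$Z-M_i'\le\sqrt{U(s')/2^i}\qquad(-1\le i\le I).\tag{4}$$

For $i\ge0$ this follows from the hypothesis and $M_i\ge Y_i\ge0$. For $i=-1$ it follows from $Z\le1$. Since $X_i'\le Z-M'_{i-1}$, we obtain $\mathbb E(X_i')^2\le2\bar U/2^i$.

*Lower bound on $q$.* The function $y\mapsto y/(1+\lambda y)$ is increasing on $[0,\infty)$ and is at least $y-\lambda y^2$. By the left side of (2) at $\lambda_i$, the value of batch $i$ is at least

$$\mathbb EX_i'-\lambda_i\mathbb E(X_i')^2-\frac{2L}{\lambda_iB/2^i}\ \ge\ \mathbb EX_i'-2\bar U\mu-\frac{2L}{\mu B}\ \ge\ \mathbb EX_i'-5\eta.$$

Likewise, the value of the reward batch is at least $\mathbb ER-\mu-2L/(\mu B)\ge\mathbb ER-5\eta$. By (4) and Jensen's inequality,

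$$\sum_i\mathbb EX_i'=\mathbb EM_I'\ge\mathbb EV_{h+1}(s')-\mathbb E\beta(s')-\eta.$$

There are at most $\ell+1$ batches, and $5(\ell+1)+1\le11\ell$. This proves the bound before clipping.

Clipping preserves both bounds because $Q_h(s,a)\in[0,1]$. At $h=D-1$, only the reward batch is present and the same estimates apply. ∎

### C.4 Proof of Theorem 1

Fix a guide and put $A=(44\ell)^2L$. We prove by backward induction that every ideal call Search$(h,s,B)$ with $B\le n$ returns $Y$ with

$$0\le V_h(s)-Y\le2^{D-h}b_h(s)+\sqrt{A^{D-h}W_h(s)/B}.\tag{5}$$

Infinite widths are allowed and make the right inequality vacuous.

Apply Lemma 4 with $\beta=2^{D-h-1}b_{h+1}$ and $U=A^{D-h-1}W_{h+1}$. At $h=D-1$ these equal $0$ and $1$, which starts the induction. All scores at $(h,s)$ are then lower bounds. The guide's path $x$ satisfies the hypothesis of Lemma 2 with the constants

$$u=\gamma2^{D-h-1}\max_{j\le J}\mathbb E_{h,s,x_j}b_{h+1}(s'),\qquad U'=(11\ell)^2LA^{D-h-1}\max_{j\le J}\mathbb E_{h,s,x_j}W_{h+1}(s').$$

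Lemma 2 with $t=1$ gives

$$V_h(s)-Y\le\Delta_h(s,x_J)+2u+4\sqrt{U'w_1(x)/B},$$

which implies (5).

If $n\ge c_0$, the root budget satisfies $B\ge n/(2c_0)$. Since $\ell\le2L$, we have $2c_0A^D\le(cKL^5)^D$ for an absolute constant $c$. If $n<c_0$, the claimed bound exceeds $1$ and the output $0$ satisfies it.

The output is valid because every score is a lower bound. The ideal process does not depend on the guide, so we may take the infimum over $g$. Section C.2 transfers the result to the real process. ∎

## D Convergence of Beam-LCB under Local Smoothness

**Proof of Theorem 2.**

*The good event.* Given the history at the start of an Eval, the variables $R_i+\gamma V_{h+1}(s_i')$ are i.i.d. in $[0,2]$ with mean $Q_h(s,a)$. They involve the true value function, so the table does not affect them. By Hoeffding's inequality, their average is within $\sqrt{2L/N}$ of $Q_h(s,a)$ except with probability $2e^{-L}$. At most $n$ batches are drawn, so all of them satisfy this with probability at least $1-\delta$. We work on that event.

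*Validity.* Suppose that all entries at depth $h+1$ of a round satisfy $0\le V_{h+1}-Y_{h+1}\le e_{h+1}$. Then each score $q$ at depth $h$ satisfies

$$0\le Q_h(s,a)-q\le\gamma e_{h+1}+\sqrt{8L/N}.\tag{6}$$

At depth $D'$ we may take $e_{D'}=0$ if $D'=D$, and $e_{D'}=1$ otherwise. Backward induction shows that all scores are lower bounds. This proves validity for every MDP.

*The budget.* Let $\varepsilon=(|\mathcal S|H^{1+\sigma}L^5/n)^{1/(2+d)}$, so that $\varepsilon\ge n^{-1/2}$. We may assume $\varepsilon^{2+d}\le1/(8K)$, since otherwise the claimed bound exceeds $1$ for large $c$. As $D'\le HL$ and $\ell\le2L$, this gives $n\ge4K\ell|\mathcal S|D'$.

By (1), a round with budget $B\le n$ costs at most $2K\ell|\mathcal S|D'B$. All rounds up to $B$ together cost at most twice that. The last completed round therefore has

$$B\ge\frac n{8K\ell|\mathcal S|D'}.$$

*The error.* Lemma 3 with $t=H$ gives each node a path with last gap at most $\varepsilon$ and $w_H\le w:=c_1H^\sigma L^2\varepsilon^{-d}$. By the choice of $\varepsilon$, we have $Lw/B\le c_2\varepsilon^2$. By (6) and Lemma 2 with $U=8L$, we may take

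$$e_h=c_3\varepsilon+(1+1/H)\gamma\,e_{h+1}.$$

Here $c_1,c_2,c_3$ depend only on $K,\nu,\rho,C,d$.

If $H=D$, then $D'=D$ and $e_0\le c_3\varepsilon\sum_{h<D}(1+1/D)^h\le2c_3H\varepsilon$.

Otherwise $\gamma=1-2/H$, so $(1+1/H)\gamma\le1-1/H$. Then

$$e_0\le c_3H\varepsilon+(1-1/H)^{D'}e_{D'}\le c_3H\varepsilon+1/n.$$

Since $1/n\le\varepsilon$, the theorem follows. ∎

**Proof of Theorem 3.** Let $\varepsilon=n^{-1/(2+Dd)}$ and fix an enumeration of all finite paths. At each node, choose the first path that satisfies the conclusion of Lemma 3 with $t=1$. This choice is measurable. The resulting guide has

$$b(g)\le D\varepsilon,\qquad W(g)\le c(\ln n)^{2D}\varepsilon^{-Dd}.$$

Since $\varepsilon^{-Dd}/n=\varepsilon^2$ and $L=O(\ln n)$, Theorem 1 bounds the error of tree mode by $c(\ln n)^{7D/2}\varepsilon$. Theorem 2 gives the other bound for graph mode.

With probability at least $1-2/n$, both outputs are valid and both bounds hold. The larger output is then valid and has the smaller error. On the remaining event, the error and the gap are at most $1$, which contributes at most $2/n$. For $D=\infty$, use Theorem 2 alone. ∎

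## E Proof of the Lower Bounds

### E.1 A Family of MDPs

We use the standard hidden-arm argument. Take powers of two $F_0,\dots,F_{D-1}$ and $T_1,\dots,T_{D-1}$, with products $F$ and $T$. The states form a tree of depths $0,\dots,D-1$, together with one absorbing state of reward zero.

At a state of depth $h$, divide the actions into $F_h$ equal dyadic cells.

- If $h<D-1$, each cell has its own $T_{h+1}$ child states. An action in the cell earns zero and moves to one of these uniformly at random.
- If $h=D-1$, we call the pair of state and cell an *arm*. It pays a Bernoulli reward and leads to the absorbing state.

There are $FT$ arms. In $\mathcal M_0$, every arm has mean $1/2$. In $\mathcal M_\alpha$, the single arm $\alpha$ has mean $1/2+\tau$ instead. The best policy reaches $\alpha$ with probability $1/T$, so the two root values differ by $\theta=\gamma^{D-1}\tau/T$.

**Lemma 5.** If $\tau\le1/4$ and $n\le FT/(8\tau^2)$, then every planner has $\mathbb E|\widehat V_n-v|\ge\theta/8$ on some member of this family.

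*Proof.* Under $\mathcal M_0$, some arm $\alpha$ is sampled at most $n/(FT)$ times in expectation. One such sample has Kullback–Leibler divergence $-\frac12\ln(1-4\tau^2)\le4\tau^2$, and all other calls have identical laws in the two models. By the chain rule, the laws $\mathbb P_0,\mathbb P_\alpha$ of the transcript satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_\alpha)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $E$ be the event that $\widehat V_n$ exceeds the midpoint of the two values. Then $\mathbb P_0(E)+\mathbb P_\alpha(E^c)\ge1/2$. So in one of the models the error is at least $\theta/2$ with probability at least $1/4$. ∎

### E.2 Proof of Theorem 4(i)

Take all $T_h=1$, and put

$$\tau=(2^{D+5}D)^{-1/2}\min\big\{(S/n)^{1/(2+d)},\ n^{-1/(2+Dd)}\big\}\le1/8.$$

Let $F_*$ be the largest power of two not exceeding $\tau^{-d}$. Let $P$ be the largest power of two not exceeding $\min\{F_*^{D-1},S/(2D)\}$. Set $F_{D-1}=F_*$, and choose $F_0,\dots,F_{D-2}\le F_*$ with product $P$.

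There are at most $DP+1\le S$ states. Also,

$$\frac F{8\tau^2}=\frac{F_*P}{8\tau^2}\ge\frac{\min\{\tau^{-2-Dd},\,S\tau^{-2-d}\}}{2^{D+5}D}\ge n.$$

Lemma 5 now gives the stated error.

It remains to check the assumptions. Each $Q_h(s,\cdot)$ is a constant plus a multiple, in $[0,\tau]$, of the indicator of one cell of level $j\le\log_2F_*$. For such $j$ we have $\tau\le F_*^{-1/d}\le\rho^j$. Hence $Q_h(s,\cdot)$ is $1$-Lipschitz for the ultrametric $\rho^{j(a,a')}$, where $j(a,a')$ is the last level at which $a$ and $a'$ share a cell.

In this metric, a level-$j$ cell has diameter $\rho^j$ and contains the open ball of radius $\rho^j$ about each of its points. This gives Dam's Assumptions 1–2. It also gives our (a), by following the cells that contain a maximizer. Our (b) holds because level $j$ has only $2^j=\rho^{-dj}$ cells. ∎

The family with $D=2$ has the same values at infinite depth. The first rate of Theorem 3 is therefore also optimal for $D=\infty$, up to logarithms, once $n\ge S^{2+2/d}$.

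### E.3 Proof of Theorem 4(ii)

Take $\tau=\sqrt{FT/(8n)}\le1/4$. Lemma 5 gives the error bound, since $8\sqrt8<23$.

We now construct the guide. At a state with no improved arm in its subtree, $Q_h(s,\cdot)$ is constant. Use the one-element path there, which has gap $0$ and width $1$. This covers all of $\mathcal M_0$.

In $\mathcal M_\alpha$, at the depth-$h$ state leading to $\alpha$, use the path to the correct cell of level $\log_2F_h$. Its last gap is $0$. Its width is at most $\omega F_h$, where $\omega=(1+\log_2F)^2$. Thus $b(g)=0$, and along these states

$$W_{D-1}\le\omega F_{D-1},\qquad W_h\le\omega F_h\big(1+W_{h+1}/T_{h+1}\big).$$

Because $F_i\ge T_i$, backward induction gives

$$W_h\le(2\omega)^{D-h}F_h\prod_{i>h}F_i/T_i.$$

The case $h=0$ is the claim. ∎

## F Convergence under Random Prices

The counting step below is an isolation argument in the style of Beier and Vöcking (2006). Expected counts of near-optimal points were also used by Grill et al. (2018) for Brownian motion.

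**Proof of Theorem 5.**

*A good path.* Fix a node, write $Q=Q_h(s,\cdot)$, and let $a^*$ maximize $Q$. Take nested closed dyadic cubes containing $a^*$, with side $r=2^{-j}$ at level $j$.

Write $a^*$ as the mean of a random vertex $y$ of the level-$j$ cube. Each coordinate of $y$ has variance at most $r^2/4$. Convexity of $Q+\frac\chi2\|\cdot\|_2^2$ gives

$$Q(a^*)\le\mathbb EQ(y)+\chi mr^2/8.$$

The best vertices of these cubes therefore form a path with $\Delta(x_j)\le\chi m4^{-j}/8$ for every $j$. Let the guide choose the first path $(x_0,\dots,x_\ell)$ with this property in a fixed enumeration. Then

$$b(g)\le D\chi m/(8n^2).$$

*The expected number of competitors.* Let $N_j$ count the points of $G_j$ with gap at most $\eta=\chi mr^2/4$. The chosen path satisfies $w_1\le(\ell+1)^2\big(1+\sum_{j<\ell}N_j\big)$.

Condition on $z$ and write $f=f_h(z,\cdot)$. Suppose that $y\in G_j$ has gap at most $\eta$ and that its $i$-th coordinate lies in $(0,1)$. Comparing $y$ with $y\pm re_i$, where $e_i$ is the $i$-th unit vector, gives

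$$\frac{f(y-re_i)-f(y)-\eta}r\le\xi_i\le\frac{f(y)-f(y+re_i)+\eta}r.$$

This interval does not depend on $\xi$. Semiconvexity gives $2f(y)-f(y+re_i)-f(y-re_i)\le\chi r^2$, so its length is at most $\chi(1+m/2)r$.

Put $p=\phi\chi(1+m/2)$. By independence, a grid point with $k$ interior coordinates is counted with probability at most $(pr)^k$. Each coordinate has two boundary values and $1/r-1$ interior values. Summing over the grid,

$$\mathbb E[N_j\mid z]\le\big(2+(1/r-1)pr\big)^m\le(2+p)^m.$$

Hence $\mathbb Ew_1\le\bar w:=(\ell+1)^3(2+p)^m$ under the root law and under every successor law.

*Conclusion.* Backward induction in Definition 1 gives $W_h(s)\le w_1\,\bar w^{D-1-h}$, where $w_1$ is the width of the path at $(h,s)$. So $\mathbb EW(g)\le\bar w^D$.

Apply Theorem 1 conditionally on $s_0$, and then use Jensen's inequality:

$$\mathbb E|\widehat V_n-V_0(s_0)|\le\frac1n+\frac{2^DD\chi m}{8n^2}+\frac{(c\,5^mL^5\bar w)^{D/2}}{\sqrt n}.$$

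Since $L^5\bar w=O(\ln^8n)$, this is the stated bound. ∎
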